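# Trading Concavity for Integrality in Marginal MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal MAP problem asks for the most probable configuration of some variables of a graphical model after the others are summed out. When the summed variables form a tree, Liu and Ihler (2013) bound its value by a family of free energies, with one weight on each edge joining a sum node to a max node. Heavier weights give tighter bounds, but concavity is guaranteed only while the total weight $R$ is at most one. We determine the computational price of additional weight. Maximizing the free energy is NP-hard for every fixed $R>1$. Nevertheless, a sampled proximal algorithm computes a high-probability upper bound that is, up to any prescribed error, as tight as the best free energy of total weight $R$. It runs in time $q^R$ times a polynomial, where $q$ is the number of states of a max node, however many nodes share the weight. On hidden Markov chains and latent trees it finds an exact solution whenever that relaxation is tight. The factor $q^R$ is optimal under the randomized strong exponential time hypothesis. We also separate the method superpolynomially from branch and bound with weighted mini-bucket bounds.

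## 1. Introduction

Many graphical models contain variables that are needed to describe the data but are not themselves to be predicted. Prediction in such models calls for *marginal MAP* inference, which sums over these variables and maximizes over the rest. The problem is NP-hard even on trees (Park and Darwiche, 2004; de Campos, 2011), so much of the work on it concerns tractable upper bounds.

Liu and Ihler (2013) introduced a family of such bounds for models whose sum part is a tree. Each *crossing edge* $e$, joining a sum node to a max node, carries a weight $\rho_e\ge0$ that penalizes the mutual information of its endpoints. Every choice of weights gives a valid bound, provided that the free energy is maximized globally. The tree-reweighted (TRW) choice $\sum_e\rho_e=1$ is concave but often loose. The Bethe choice $\rho_e=1$ often has an integral maximum but is not concave. Liu and Ihler describe this as a tradeoff between concavity and integrality, and point out that their optimality theorem is hard to use at either end.

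We ask for the rate of exchange in this tradeoff: *what does one unit of crossing weight cost?* If a whole unit is placed on a max leaf with $q$ states, one can enumerate the states at a cost of a factor $q$. If it is spread over a thousand nodes, there is nothing obvious to enumerate, and the objective is non-concave in a thousand variables. We show that the cost is still a factor $q$.

**Contributions.** We give a randomized algorithm that matches the best free energy bound of total weight $R$ in time $q^R$ times a polynomial, without being told the weights. It never maximizes the free energy, which we show to be NP-hard for every $R>1$. Instead it computes a number lying between that maximum and the marginal MAP value. The main step is to replace the expectation in a proximal update by a single sample. When all max nodes are leaves, a batched version has polylogarithmic dependence on the accuracy and solves tight instances exactly. The polynomial range thus grows from $R\le1$ to $R=O(\log_q N)$, where $N$ is the input size. We prove a matching conditional lower bound, and compare our bounds with conditioning and mini-bucket bounds.

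**Related Work.** Variational bounds developed for marginal MAP have largely kept to convex problems. These include weighted mini-buckets (Liu and Ihler, 2011) and the decomposition bounds of Ping et al. (2015), and the former also guide branch and bound (Marinescu et al., 2014). Probabilistic bounds have been obtained from importance sampling (Lou et al., 2018) and from NP oracles (Xue et al., 2016). De Campos (2011) gives an approximation scheme when the treewidth and all cardinalities are bounded; we assume neither. To our knowledge, no earlier method matches the non-concave free energies in a time controlled by their total weight.

Sampling the hidden variables is familiar from stochastic approximation EM (Delyon et al., 1999) and from Doucet et al. (2002). Our update on each edge is the exponential weights rule of Vovk (1990), and we use its standard telescoping identity. The new step is to read the regret of this rule as the negative logarithm of a success probability. The batched analysis uses the relation between the central and Bernstein conditions (van Erven et al., 2015). For max leaves, the two forms of the free energy below are an instance of Brascamp–Lieb duality (Carlen and Cordero-Erausquin, 2009). Our result is similar in spirit to join algorithms that attain fractional cover bounds (Ngo et al., 2018).

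Section 2 gives background and Section 3 states the main theorem. Sections 4 and 5 treat fixed weights, and Section 6 optimizes them. Section 7 compares the bounds with existing ones, Section 8 proves hardness, and Section 9 concludes.

## 2. Background

### 2.1 Marginal MAP Problems

Consider a pairwise model on a graph $G$ with sum nodes $A$ and max nodes $B$, which induce subgraphs $G_A$ and $G_B$. Write $y$ for a configuration of $A$ and $x$ for one of $B$. A crossing edge $e$ has endpoints $j(e)\in A$ and $i(e)\in B$, whose values we abbreviate to $y_e$ and $x_e$. Then $p(y,x)\propto\exp\theta(y,x)$, where
$$\theta(y,x)=\theta_A(y)+\theta_B(x)+\sum_e\theta_e(y_e,x_e).$$
Sums over $e$ always range over the $m\ge1$ crossing edges. The marginal MAP value is
$$\Phi_{AB}=\max_xQ(x),\qquad Q(x)=\log\sum_y\exp\theta(y,x).$$

Throughout, **$G_A$ is a tree**, so $Q$ is easy to evaluate. The rest of $G$ and the cardinalities of the sum nodes are unrestricted. Each max node has between $2$ and $q$ states. The factors $\psi=\exp\theta$ are tables of positive rationals, $N$ is the input length, and $L\ge1$ bounds the absolute value of every table entry of $\theta$. We may take $L=O(N)$.

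A *leaf model* is one in which every max node has exactly one neighbor, and that neighbor is a sum node. Examples are the hidden Markov chains and latent trees of Liu and Ihler (2013). In a leaf model we identify max nodes with crossing edges, and absorb $\theta_B$ into the tables $\theta_e$.

### 2.2 Weighted Free Energies

Let $\mathbb L$ and $\mathbb L_B$ be the polytopes of locally consistent node and edge marginals on $G$ and $G_B$. For $\tau\in\mathbb L$, let $H_A(\tau)$ be the entropy of the tree distribution that $\tau$ defines on $A$, and let $I_e(\tau)$ be the mutual information of $\tau_e$. The function $H_A$ is concave (Wainwright and Jordan, 2008). Following Liu and Ihler (2013, Section 4.3), define
$$F_\rho(\tau)=\langle\theta,\tau\rangle+H_A(\tau)-\sum_e\rho_eI_e(\tau),\qquad \Phi_\rho=\max_{\tau\in\mathbb L}F_\rho(\tau).\tag{1}$$
The marginals $\tau^x$ of the model clamped at $x$ satisfy $F_\rho(\tau^x)=Q(x)$. Hence $\Phi_\rho\ge\Phi_{AB}$, with equality if some global maximum is integral on $B$.

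The bound $\Phi_\rho$ is continuous and nonincreasing in $\rho$. Writing $|\rho|=\sum_e\rho_e$, the best bound of total weight $R$ is
$$\Phi^{(R)}=\min\{\Phi_\rho:\rho\ge0,\ |\rho|\le R\}.$$

Even for ordinary MAP, a tight relaxation need not reveal a solution when it has fractional ties. For decoding we therefore use the following condition. Let $\mathbb L^\times$ be the part of $\mathbb L$ on which all $I_e$ vanish. There $F_\rho$ does not depend on $\rho$.

**Definition 2.1.** A model is *$\epsilon$-decodable* if $G_B$ is a forest, or if it has an optimal $x^*$ such that every $\tau\in\mathbb L^\times$ with $F_\rho(\tau)>\Phi_{AB}-\epsilon$ satisfies $\tau_i(x_i^*)>1/2$ for all $i\in B$.

Leaf models are always decodable. If some $F_\rho$ has a unique global maximum, and it is integral on $B$, then by compactness the model is $\epsilon$-decodable for all small $\epsilon$.

## 3. Bounds Between Marginal MAP and Its Relaxation

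We now state our main result.

**Theorem 1.** *There is a randomized algorithm that, given a model, $R\ge0$ and $\epsilon\in(0,1)$, runs in time $q^R\,\mathrm{poly}(N,R,1/\epsilon)$ and returns a number $U$ and a configuration $\hat x$. With probability at least $9/10$, both of the following hold.*

*(i) $\Phi_{AB}\le U\le\Phi^{(R)}+\epsilon$.*

*(ii) If $\Phi^{(R)}=\Phi_{AB}$ and the model is $\epsilon$-decodable, then $Q(\hat x)\ge\Phi_{AB}-\epsilon$.*

*On leaf models the time is $q^R\,\mathrm{poly}(N,R,\log(1/\epsilon))$. A leaf model with $\Phi^{(R)}=\Phi_{AB}$ is solved exactly, with the same probability, in time $q^R\,\mathrm{poly}(N,R)$.*

| Total weight | Maximizing $F_\rho$ | Obtaining a bound as tight as $\Phi_\rho$ |
|---|---|---|
| $R\le1$ | convex program | polynomial time (TRW) |
| fixed $R>1$ | NP-hard (Proposition 8) | randomized polynomial time |
| general $R$ | NP-hard | $q^R\cdot\mathrm{poly}$, conditionally optimal (Theorem 9) |

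*Table 1: The cost of crossing weight, at inverse polynomial accuracy.*

**Remark 1.** Part (i) assumes neither tightness nor decodability. The degrees of the polynomials are absolute constants.

**Remark 2.** The inequality $U\ge\Phi_{AB}$ holds with high probability but comes without a certificate. Its failure probability can be made exponentially small by repeating the algorithm and keeping the largest $U$.

## 4. A Sampled Proximal Algorithm

In this section and the next, we fix weights with $\rho_e\ge1/m$ and $|\rho|\le R$.

### 4.1 Dual Form of the Proximal Step

Give each crossing edge a distribution $\sigma_e$ and a multiplier $\lambda_e$, both indexed by the states $z$ of its max endpoint. Define
$$g_e(y_e)=\rho_e\log\sum_z\sigma_e(z)\exp\frac{\theta_e(y_e,z)+\lambda_e(z)}{\rho_e},$$
$$c(\lambda)=\max_{\tau_B\in\mathbb L_B}\Big\{\langle\theta_B,\tau_B\rangle-\sum_e\langle\lambda_e,\tau_{i(e)}\rangle\Big\},$$
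$$D(\sigma,\lambda)=c(\lambda)+\log\sum_y\exp\Big[\theta_A(y)+\sum_eg_e(y_e)\Big].\tag{2}$$
Let $p_{\sigma,\lambda}(y)$ be proportional to the summand in (2). It is a tree distribution, so it is easy to sample.

**Lemma 2.** *Given positive $\sigma$ and $\delta>0$, one can deterministically compute $\lambda$ with $\|\lambda\|_\infty\le L$ and $\tau\in\mathbb L$ such that*
$$D(\sigma,\lambda)\le F_\rho(\tau)+\delta,$$
*in time polynomial in $N$, $R$, $1/\delta$ and $\max_{e,z}\log(1/\sigma_e(z))$.*

*Proof.* Let $\mathbb L'$ be obtained from $\mathbb L$ by dropping the constraints that tie each crossing edge to its max endpoint. For $\nu\in\mathbb L'$, let $\bar\nu_e$ be the marginal of $\nu_e$ on that endpoint. The function
$$K(\nu)=\langle\theta,\nu\rangle+H_A(\nu)-\sum_e\rho_e\,\mathrm{KL}(\nu_e\,\|\,\nu_{j(e)}\otimes\sigma_e)$$
is concave. Apply the Gibbs variational principle first to each conditional $\nu_e(\cdot\mid y_e)$ and then to the sum tree. This gives
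$$D(\sigma,\lambda)=\max_{\nu\in\mathbb L'}\Big\{K(\nu)+\sum_e\langle\lambda_e,\bar\nu_e-\nu_{i(e)}\rangle\Big\}.\tag{3}$$
By the minimax theorem,
$$\min_{\|\lambda\|_\infty\le L}D(\sigma,\lambda)=\max_{\nu\in\mathbb L'}\Big\{K(\nu)-L\sum_e\|\bar\nu_e-\nu_{i(e)}\|_1\Big\}.\tag{4}$$
Both sides are explicit convex programs, and we solve each to within $\delta/2$ in polynomial time (Grötschel et al., 1988).

It remains to repair $\nu$. By maximal coupling, there is a channel that maps $\bar\nu_e$ to $\nu_{i(e)}$ and changes its input with probability $\frac12\|\bar\nu_e-\nu_{i(e)}\|_1$. Applying it to the max coordinate of each $\nu_e$ gives a point $\tau\in\mathbb L$. The energy on $e$ falls by at most $L\|\bar\nu_e-\nu_{i(e)}\|_1$. By data processing,
$$I_e(\tau)\le I_e(\nu)\le I_e(\nu)+\mathrm{KL}(\bar\nu_e\|\sigma_e)=\mathrm{KL}(\nu_e\,\|\,\nu_{j(e)}\otimes\sigma_e).$$
Thus $F_\rho(\tau)$ is at least the objective on the right of (4) at $\nu$. ∎

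**Leaf Models.** Here no multipliers are needed, and we write $D(\sigma)$ and $p_\sigma$ for the quantities at $\lambda=0$. Equation (3) becomes
$$D(\sigma)=\max_{\tau\in\mathbb L}\Big\{F_\rho(\tau)-\sum_e\rho_e\mathrm{KL}(\tau_{i(e)}\|\sigma_e)\Big\},$$
also when $\sigma$ has zeros. The maximizer $\tau[\sigma]$ has sum part $p_\sigma$ and conditionals proportional to $\sigma_e(z)\psi_e(y_e,z)^{1/\rho_e}$. It satisfies $F_\rho(\tau[\sigma])\ge D(\sigma)$. Maximizing over $\sigma$ gives, for any positive weights,
$$e^{\Phi_\rho}=\max_\sigma\ \sum_ye^{\theta_A(y)}\prod_e\Big(\sum_z\sigma_e(z)\,\psi_e(y_e,z)^{1/\rho_e}\Big)^{\rho_e}.\tag{5}$$

To *split* a leaf is to replace it by $\ell$ leaves with factors $\psi_e^{1/\ell}$ and weights $\rho_e/\ell$. This preserves $\Phi_\rho$, by the AM–GM inequality in (5). It also preserves $\Phi_{AB}$, by Hölder's inequality.

### 4.2 The Algorithm and Its Sample Paths

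> **Algorithm 1: Sampled Proximal Updates**
>
> Initialize every $\sigma_e^1$ to be uniform. For $t=1,\dots,T$:
>
> 1. Apply Lemma 2 to $\sigma^t$ with $\delta=1/T$, obtaining $\lambda^t$ and $\tau^t$. Record $\tau^t$.
> 2. Draw one sample $y^t\sim p_{\sigma^t,\lambda^t}$.
> 3. For all $e$ and $z$, set
> $$\sigma_e^{t+1}(z)=\sigma_e^t(z)\exp\frac{\theta_e(y_e^t,z)+\lambda_e^t(z)-g_e^t(y_e^t)}{\rho_e}.$$
>
> *Decoding.* Find a vertex $\hat\tau$ of $\mathbb L_B$ maximizing $\langle\theta_B,\tau_B\rangle+\frac1T\sum_{t,e}\langle\theta_e(y^t_e,\cdot),\tau_{i(e)}\rangle$. Return $\hat x_i=\arg\max_z\hat\tau_i(z)$ for $i\in B$.

On a leaf model with Bethe weights and zero multipliers, averaging Step 3 over $y^t$ gives the proximal update of Liu and Ihler (2013, Section 6) with unit coefficient. That update can settle at a poor local maximum. The sampled update has the following global property.

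**Theorem 3.** *Write $D_s=D(\sigma^s,\lambda^s)$. For every configuration $x$, the probability that the first $t$ samples are $y^1,\dots,y^t$ is at least*
$$q^{-|\rho|}\,\exp\Big(\sum_{s\le t}\big[Q(x)-D_s\big]\Big)\prod_{s\le t}p(y^s\mid x).\tag{6}$$

*Proof.* Evaluating the objective in $c(\lambda^s)$ at $x$ gives $c(\lambda^s)\ge\theta_B(x)-\sum_e\lambda_e^s(x_e)$. Step 3 gives
$$g_e^s(y_e^s)=\theta_e(y_e^s,x_e)+\lambda_e^s(x_e)-\rho_e\log\frac{\sigma_e^{s+1}(x_e)}{\sigma_e^s(x_e)}.$$
Since $\log p_{\sigma,\lambda}(y)=\theta_A(y)+\sum_eg_e(y_e)+c(\lambda)-D(\sigma,\lambda)$, the multipliers cancel:
$$\log p_{\sigma^s,\lambda^s}(y^s)\ge\theta(y^s,x)-D_s-\sum_e\rho_e\log\frac{\sigma_e^{s+1}(x_e)}{\sigma_e^s(x_e)}.$$
Substitute $\theta(y^s,x)=Q(x)+\log p(y^s\mid x)$ and sum over $s$. The subtracted sum telescopes to at most $|\rho|\log q$, because $\sigma_e^1\ge1/q$ and $\sigma_e^{t+1}\le1$. ∎

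**Remark.** Suppose $\Phi_\rho=\Phi_{AB}$ and $x^*$ is optimal. Then $D_s\le Q(x^*)+1/T$ for all $s$. By (6), the law of the run is a mixture in which one component, of weight $e^{-1}q^{-|\rho|}$, draws *all* $T$ samples independently from the unknown posterior $p(\cdot\mid x^*)$. This weight depends on neither $T$ nor $m$.

### 4.3 Guarantees for a Single Run

**Proposition 4.** *Run Algorithm 1 with*
$$T=\big\lceil\max\{(R\log q+2)/\epsilon,\ 18(mL/\epsilon)^2\log(4mq)\}\big\rceil,$$
*so that $\delta=1/T\le\epsilon$. The run takes time $\mathrm{poly}(N,R,1/\epsilon)$. Event (a) below has probability at least $e^{-4}q^{-R}$, and so does event (b) if the model is $\epsilon$-decodable.*

*(a) Some recorded point has $F_\rho\ge\Phi_{AB}-\epsilon$.*

*(b) Some recorded point has $F_\rho>\Phi_{AB}+\delta$, or $Q(\hat x)\ge\Phi_{AB}-\epsilon$.*

*Proof.* We have $\log(1/\sigma_e^t(z))\le4LmT+\log q$, so Lemma 2 gives the running time. Fix an optimal $x^*$, chosen as in Definition 2.1 where applicable. Let $P$ be the law of the run, and let $P^*$ be its law when the samples are instead drawn independently from $p^*=p(\cdot\mid x^*)$.

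(a) On a sample path outside event (a), every $D_s$ is below $\Phi_{AB}-\epsilon+\delta$. By (6), such a path satisfies $P\ge q^{-R}e^{T\epsilon-1}P^*\ge eP^*$. Summing over these paths shows that (a) has $P^*$-probability at least $1-1/e$.

Now cut each path in (a) at the first recorded point with $F_\rho\ge\Phi_{AB}-\epsilon$, before the next sample is drawn. The resulting prefixes partition the event. Every sample in a prefix was drawn with $D_s\le\Phi_{AB}+\delta$, so (6) gives $P\ge e^{-1}q^{-R}P^*$ on that prefix. Summing proves the claim.

(b) Call a path *accurate* if, for all $e$ and $z$, the average $\frac1T\sum_t\theta_e(y_e^t,z)$ is within $\epsilon/(3m)$ of its mean under $p^*$. By Hoeffding's inequality and a union bound, accurate paths have $P^*$-probability at least $1/2$.

On an accurate path, the decoding objective is uniformly within $\epsilon/3$ of its expectation. Let $\tau\in\mathbb L^\times$ have sum part $p^*$ and max part $\hat\tau$. Then $F_\rho(\tau)\ge F_\rho(\tau^{x^*})-2\epsilon/3>\Phi_{AB}-\epsilon$. If $G_B$ is a forest, $\hat\tau$ is integral, and the Gibbs principle gives $Q(\hat x)\ge F_\rho(\tau)$. Otherwise Definition 2.1 gives $\hat x=x^*$. Hence (b) has $P^*$-probability at least $1/2$.

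Cut each path in (b) at its first recorded point with $F_\rho>\Phi_{AB}+\delta$, if there is one. All remaining samples were drawn with $D_s\le\Phi_{AB}+2\delta$. By (6), event (b) has $P$-probability at least $\frac12e^{-2}q^{-R}$. ∎

## 5. Batched Updates for Leaf Models

Exact optimization may require exponentially small $\epsilon$, and therefore exponentially many samples. On leaf models we draw them in batches of doubling size, keeping $\sigma$ fixed within a batch. States that can be told apart at the current sample size are deleted, which keeps the error from freezing $\sigma$ small. Set
$$J=\lceil\log_2(m/\epsilon)\rceil,\qquad b=5JmqL(R\log q+4),\qquad \kappa=4Lqm^2,$$
$$h=\frac1{1404\,JbR\kappa^2},\qquad M=\lceil8b/h\rceil,\qquad\delta=\frac1{M2^J}\le\epsilon.$$

> **Algorithm 2: Batched Proximal Updates**
>
> Initialize every $\sigma_e$ to be uniform. For each stage $s=0,\dots,J-1$:
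>
> 1. Repeat $M$ times: record $\tau[\sigma]$; draw $k=2^s$ independent samples $y^1,\dots,y^k$ from $p_\sigma$; multiply each $\sigma_e(z)$ by $\exp(\sum_t\theta_e(y_e^t,z)/\rho_e)$ and normalize.
> 2. Let $S_e(z)$ be the sum of $\theta_e(y_e,z)$ over the samples of this stage. At each leaf, delete the states whose score trails the best surviving score by more than $3b/2$. Renormalize $\sigma_e$ on the survivors.
>
> Return any configuration $\hat x$ of surviving states, and record $\tau^{\hat x}$.

**Proposition 5.** *On a leaf model, Algorithm 2 can be implemented in time $\mathrm{poly}(N,R,\log(1/\epsilon))$. With the value of $\delta$ above, events (a) and (b) of Proposition 4 each have probability at least $e^{-4}q^{-R}$.*

The proof is in Appendix A. It repeats the change of measure in Theorem 3, with an additional error for each batch. This error has mean $O(h^2)$ and there are $O(1/h)$ batches, up to polynomial factors.

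## 6. Optimizing the Weights

Since $F_\rho(\tau)$ is affine in $\rho$, the bound $\Phi_\rho$ is convex in $\rho$. We cannot evaluate it, but the best point found by sampling is enough to drive a cutting plane method.

*Proof of Theorem 1.* Let $\rho^*$ attain $\Phi^{(R)}$, and put
$$W=\{\rho:\rho_e\ge1/m,\ |\rho|\le R+2\},\qquad \mathcal C=\rho^*+[1/m,2/m]^m\subseteq W.$$
By monotonicity, $\Phi_{\rho'}\le\Phi^{(R)}$ for all $\rho'\in\mathcal C$. A *run* means Algorithm 1, or Algorithm 2 on a leaf model, with budget $R+2$ and accuracy $\epsilon/3$. All runs share the same $\delta\le\epsilon/3$.

Start the ellipsoid method from the ball of radius $R+2$ about the origin. After $n_0=O(m^2\log(m(R+2)))$ cuts its volume is below $m^{-m}$, the volume of $\mathcal C$ (Grötschel et al., 1988). At each center $\rho$ we proceed as follows.

* If $\rho\notin W$, cut with a violated constraint.
* Otherwise perform a *round* of $\lceil e^4q^{R+2}\log(40n_0)\rceil$ independent runs. Let $\tau$ be the recorded point with the largest value $v=F_\rho(\tau)$. Keep the halfspace $\{\rho':\sum_e(\rho'_e-\rho_e)I_e(\tau)\ge0\}$, or stop if all $I_e(\tau)$ vanish.

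Return $U=\epsilon/3+\min v$, the minimum being over rounds, and the decoded configuration with the largest $Q$. The running time is as claimed, since $q^2\le N^2$.

If a round has $v>\Phi^{(R)}+\delta$, then every $\rho'\in\mathcal C$ satisfies
$$\sum_e(\rho'_e-\rho_e)I_e(\tau)=F_\rho(\tau)-F_{\rho'}(\tau)>\delta.\tag{7}$$
Such a round does not stop the method, and its cut keeps $\mathcal C$. By the volume bound, some round must therefore have $v\le\Phi^{(R)}+\delta$. This proves $U\le\Phi^{(R)}+\epsilon$.

By Propositions 4 and 5, with probability at least $19/20$ every round contains a run satisfying (a) and, in the decodable case, a run satisfying (b). The former gives $U\ge\Phi_{AB}$. If $\Phi^{(R)}=\Phi_{AB}$, consider a round with $v\le\Phi_{AB}+\delta$. The first alternative of (b) is impossible there, so a run in that round returns an $\epsilon$-optimal configuration.

Finally, the numbers $e^{Q(x)}$ are at most $2^{O(N)}$ and have a common denominator of at most $2^{O(N)}$. Distinct values of $Q$ thus differ by at least $2^{-O(N)}$. Taking $\epsilon$ below this gap gives the exact statement for leaf models. ∎

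**Remark.** Polynomially many bits suffice throughout. Each $\sigma$ is an explicit function of the past samples and multipliers, so rounding errors do not accumulate. A run need only be sampled to total variation error much smaller than $q^{-R-2}$. The decoding objective and the deletion test have slack in the proofs. By (7), it is enough to compute the values $F_\rho(\tau)$ to within $\delta/4$ and the coefficients $I_e(\tau)$ to within $\delta/(8R+16)$.

## 7. Connections to Conditioning and Mini-bucket Bounds

We next examine how tight $\Phi^{(R)}$ is on leaf models. A *cluster bound of order $k$* is a number
$$\max_\pi\Big\{\mathbb E_\pi\theta+\sum_Sw_SH_\pi(y\mid x_S)\Big\},\tag{8}$$
where $w$ is a probability distribution on sets of at most $k$ max nodes and $\pi$ ranges over joint distributions.

With one sum node, weighted mini-bucket and decomposition bounds maximize an objective of this form over an outer bound of the marginal polytope (Ping et al., 2015, Theorem 4.2). If their clusters have at most $k$ max nodes, they are therefore no tighter than some cluster bound of order $k$. On larger sum trees they can also decompose the sum part, and we claim no comparison with those variants.

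Let $s_e=\max_{y_e,z,z'}|\theta_e(y_e,z)-\theta_e(y_e,z')|$.

**Proposition 6.** *The following hold on leaf models.*

*(i) Let $S$ be a set of leaves and $\alpha$ a weight vector on the others. Then $\Phi^{(|S|+|\alpha|)}$ is at most the largest of the bounds $\Phi_\alpha$ obtained by clamping $x_S$. In particular, $\Phi^{(m)}=\Phi_{AB}$.*

*(ii) $\Phi^{(k)}$ is at most every cluster bound of order $k$.*

*(iii) $\Phi^{(R)}\le\Phi_{AB}+(\sum_es_e)^2/(8R)$ for $R>0$.*

*(iv) Suppose $Q(x^*)-Q(x)\ge\sum_{e:x_e\ne x^*_e}\gamma_e$ for all $x$, where $\gamma_e>0$. Then $\Phi^{(R)}=\Phi_{AB}$ for $R=\sum_e\min\{1,s_e^2/\gamma_e\}$.*

*Proof.* Zero weights are handled by continuity.

(i) Use weight one on $S$ and $\alpha$ elsewhere. The objective in (5) is linear in each $\sigma_e$ with $e\in S$, so these may be taken to be point masses.

(ii) Put $\rho_e=\sum_{S\ni e}w_S$, so that $|\rho|\le k$. Each $\tau\in\mathbb L$ extends to a tree distribution $\pi$ whose leaves are independent given $y$. Hence $H_\pi(y\mid x_S)\ge H_A(\tau)-\sum_{e\in S}I_e(\tau)$, and the objective in (8) is at least $F_\rho(\tau)$.

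(iii) The function $f(t)=\log\sum_z\sigma_e(z)e^{t\theta_e(y_e,z)}$ has $f(0)=0$ and $0\le f''\le s_e^2/4$. It follows that $0\le(f(t)/t)'\le s_e^2/8$, so $\rho_ef(1/\rho_e)\le f(1)+s_e^2/(8\rho_e)$. By (5) and (i), $\Phi_\rho\le\Phi_{AB}+\sum_es_e^2/(8\rho_e)$. Take $\rho_e$ proportional to $s_e$.

(iv) Put $\rho_e=\min\{1,s_e^2/\gamma_e\}$ and $t_z=\theta_e(y_e,z)-\theta_e(y_e,x_e^*)$. Changing one leaf shows that $\gamma_e\le s_e$. If $\rho_e<1$, then $|t_z|\le s_e\le\rho_e$, and
$$\Big(\sum_z\sigma_e(z)e^{t_z/\rho_e}\Big)^{\rho_e}\le\sum_z\sigma_e(z)\big[1+\rho_e(e^{t_z/\rho_e}-1)\big]\le\sum_z\sigma_e(z)\,e^{t_z+\gamma_e\mathbf 1[z\ne x_e^*]}.$$
The first step is Bernoulli's inequality, and the second uses $e^u\le1+u+u^2$ for $|u|\le1$. The resulting bound is trivial if $\rho_e=1$. Thus the objective in (5) is at most an average of the numbers $\exp[Q(x)+\sum_{e:x_e\ne x_e^*}\gamma_e]\le\exp Q(x^*)$. ∎

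By (ii), Theorem 1 matches the *best* cluster bound of order $k$ in time $q^k\,\mathrm{poly}$, with no search for the clusters. By (iv), it exactly solves models whose optimum has a margin, whatever the couplings inside the sum tree. For example, if $s_e$ and $\gamma_e$ are both of order $m^{-1/2}$, the time is $q^{O(\sqrt m)}\mathrm{poly}(N)$.

Fractional weights can be stronger than conditioning and clustering combined.

**Proposition 7.** *For every sufficiently large power of two $n$, there is a leaf model of size $N=2^{\Theta(n)}$, with one sum node and binary max nodes, that has the following properties.*

*(i) $\Phi^{(16n)}\le\Phi_{AB}+2^{-n}$.*

*(ii) After any set of at most $2^n/(4n^3)$ max nodes is clamped to any values, every cluster bound of order at most $\frac n8\log_2n$ still exceeds $\Phi_{AB}+1/(4n^2)$, where $\Phi_{AB}$ is the value before clamping.*

The proof is in Appendix B. On these models Theorem 1 gives a bound within $2^{1-n}$ of the optimum in time $\mathrm{poly}(N)$. To get within even $1/(4n^2)$, branch and bound with weighted mini-buckets needs either tables of size $N^{\Omega(\log\log N)}$ or $2^{N^{\Omega(1)}}$ search nodes. The models serve to separate the two bounding methods; we do not claim that they are hard for all algorithms.

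## 8. Hardness Results

The first result explains why Theorem 1 does not compute $\Phi_\rho$ itself. With two leaves, (5) is a hypercontractive norm problem with positive entries. See Bhattiprolu et al. (2019) for the hardness of such norms with signed entries.

**Proposition 8.** *For every fixed rational $R>1$, it is NP-hard to approximate $\Phi_\rho$ to inverse polynomial additive error on leaf models with $|\rho|=R$, when $q$ is part of the input.*

*Proof.* A leaf with a constant factor absorbs any surplus weight. It therefore suffices to treat one sum node and two leaves of weight $r\in(1/2,1)$. The objective in (5) has the form $\sum_yw_y\langle\sigma,u_y\rangle^r\langle\sigma',u'_y\rangle^r$, with arbitrary positive $w_y,u_y,u'_y$.

Take a graph with $n$ vertices, $n'\ge1$ edges and clique number $\omega$, and let the leaf states be its vertices. Put $\eta=n^{-3}$, $\alpha=1/(2r(2r-1))$ and $\beta=1/(2r(1-r))$. For each edge $\{a,b\}$ and each sign, create three states $y$:

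* one with $w_y=\alpha$ and $u_y=u'_y=\mathbf 1\pm\eta(\mathbf e_a+\mathbf e_b)$;
* two with $w_y=\beta$, in which one of $u_y,u'_y$ is $\mathbf 1\pm\eta(\mathbf e_a-\mathbf e_b)$ and the other is $\mathbf 1$.

Replacing both $\sigma$ and $\sigma'$ by their average $\bar\sigma$ cannot decrease the objective. This follows from AM–GM for the first kind of state and from concavity for the second. By Taylor expansion, each edge then contributes
$$2\alpha+4\beta+\eta^2\big[(\bar\sigma_a+\bar\sigma_b)^2-(\bar\sigma_a-\bar\sigma_b)^2\big]+O(\eta^4).$$
Motzkin and Straus (1965) show that the maximum over the simplex of the sum of $\bar\sigma_a\bar\sigma_b$ over all edges is $\frac12(1-1/\omega)$. Hence
$$e^{\Phi_\rho}=n'(2\alpha+4\beta)+2\eta^2(1-1/\omega)+O(n^2\eta^4).$$
For large $n$, knowing $\Phi_\rho$ to within $n^{-11}$ determines $\omega$. By (1), $\Phi_\rho$ is Lipschitz in $\theta$, so the factors may be rounded to $O(\log n)$ bits. ∎

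The randomized strong exponential time hypothesis (SETH; see Impagliazzo and Paturi, 2001) states that for every $\beta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no bounded-error algorithm with time $O(2^{(1-\beta)n})$. We adapt the naive Bayes reduction of de Campos (2011).

**Theorem 9.** *Assume randomized SETH, and fix $q\ge2$ and $\beta\in(0,1)$. No algorithm achieves Theorem 1(i) in time $q^{(1-\beta)R}\mathrm{poly}(N,R,1/\epsilon)$, even on leaf models with one sum node and $\Phi^{(R)}=\Phi_{AB}$.*

*Proof.* Take a $k$-CNF formula with $n$ variables and $n'$ clauses. Choose a constant $r$ with $\lfloor r\log_2q\rfloor\ge(1-\beta/2)r\log_2q$. Divide the variables into blocks of size $\lfloor r\log_2q\rfloor$. Represent each block by $r$ leaves with $q$ states, through a surjection onto its assignments. The number $R$ of leaves satisfies $q^R=O(2^{n/(1-\beta/2)})$.

A state of the sum node is a clause together with a satisfying assignment of the at most $kr$ leaves in its blocks. There are $Y\le n'q^{kr}$ states. Put $\theta_A=0$ and choose an integer $\ell\ge\log_2(4Y)$. Let $\psi_e(y,z)=2^{-\ell}$ if $y$ assigns leaf $e$ a value other than $z$, and let $\psi_e(y,z)=1$ otherwise.

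Then $e^{Q(x)}$ exceeds the number of clauses satisfied by $x$ by an amount in $[0,1/4]$. Proposition 6(i) gives $\Phi^{(R)}=\Phi_{AB}$. With $\epsilon=1/(2n')$, the number $U$ is at least $\log n'$ for a satisfiable formula, and at most $\log n'-1/(4n')$ otherwise. The assumed algorithm would decide $k$-SAT in time $2^{n(1-\beta)/(1-\beta/2)}\mathrm{poly}(n)$ for every $k$. ∎

**Remark.** Splitting every leaf into $\ell$ copies makes the relaxation tight with all weights equal to $1/\ell$. In the worst case, then, thinly spread weight costs exactly as much as concentrated weight.

## 9. Conclusion and Further Directions

Each unit of crossing weight in the free energies of Liu and Ihler costs a factor $q$ in running time, and under randomized SETH it cannot cost less. Losing concavity makes the free energy hard to maximize. It does not prevent us from matching its bound or, under a decoding condition, recovering its integral solution.

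Our results are theoretical. The polynomial factors are large, and we have not tested the algorithms. Natural next steps are to derandomize them so that the bounds become certificates, to extend batching beyond leaf models, and to treat sum parts with cycles.

## Appendix A. Proof of Proposition 5

We first bound the error of one batch. Norms are Euclidean.

**Lemma 10.** *Let $\Lambda(w)=\log\sum_z\sigma(z)e^{w(z)}$ for a distribution $\sigma$. Let $w_1,\dots,w_k$ be independent copies of a bounded random vector $w$ with $\|\mathbb Ew\|\le a$ and $\mathbb E\|w\|^2\le a$, where $ka\le1$. Then*
$$\mathbb E\Big[\Lambda\Big(\sum_tw_t\Big)-\sum_t\Lambda(w_t)\Big]\le156\,(ka)^2.$$

*Proof.* Derivatives of $\Lambda$ in unit directions are joint cumulants of variables bounded by one. By the moment–cumulant formula, those of orders two to four are at most $26$ in absolute value. If $f(0)=0$ and the first two derivatives of $f$ in unit directions are bounded by $C$, Taylor's theorem gives
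$$|\mathbb Ef(u)|\le C\big(\|\mathbb Eu\|+\mathbb E\|u\|^2\big).\tag{9}$$
Put $f(u)=\mathbb E_w[\Lambda(u+w)-\Lambda(u)-\Lambda(w)]$, so that $f(0)=0$. For a derivative $\partial$ of order one or two, apply (9) to $w\mapsto\partial\Lambda(u+w)-\partial\Lambda(u)$. This gives $|\partial f(u)|\le52a$.

For $u=w_1+\dots+w_{t-1}$ we have $\|\mathbb Eu\|\le ka$ and $\mathbb E\|u\|^2\le ka+(ka)^2\le2ka$. A second use of (9) gives $|\mathbb Ef(u)|\le156ka^2$. Summing over $t\le k$ proves the lemma. ∎

Fix an optimal $x^*$, and define $p^*$, $P$ and $P^*$ as in Proposition 4.

**I) Deletions.** For a leaf $e$ and a state $z$, put $\xi=\theta_e(y_e,z)-\theta_e(y_e,x_e^*)$ and $d_e(z)=-\mathbb E_{p^*}\xi$. If $x'$ is $x^*$ with leaf $e$ changed to $z$, then $\mathbb E_{p^*}e^\xi=e^{Q(x')-Q(x^*)}\le1$. Since $e^\xi\ge1+\xi+\xi^2/(2+|\xi|)$ and $|\xi|\le2L$, we obtain
$$\mathbb E_{p^*}\xi^2\le4L\,d_e(z).\tag{10}$$

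Call stage $s$ *clean* if, at its end, all the states $x_e^*$ survive and every survivor has $d_e(z)\le h/2^{s+1}$. We use only that states trailing by at most $b$ are kept and those trailing by more than $2b$ are deleted.

Suppose the earlier stages were clean, and write $n=M2^s$ and $d=d_e(z)$. Under $P^*$, the difference $S_e(z)-S_e(x_e^*)$ has mean $-nd$ and variance at most $4Lnd$. Chebyshev's inequality gives two bounds.

* The difference exceeds $b$ with probability at most $4Lnd/(nd+b)^2\le L/b$.
* If $d>h/2^{s+1}$, then $nd>4b$, and the difference is at least $-2b$ with probability at most $16L/(nd)\le4L/b$.

The $P^*$-probability that some stage is not clean is therefore at most
$$5JmqL/b=1/(R\log q+4).\tag{11}$$

**II) Change of measure.** For the analysis, stop the run just before any batch with $D(\sigma)>\Phi_{AB}+\delta$, or at the end of the first stage that is not clean, or at termination, whichever comes first. Let $\mathcal E$ be the event that no unclean stage has been completed by then. By (11), $P^*(\mathcal E)\ge1-1/(R\log q+4)$.

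Consider a batch of size $k$ drawn before stopping, which changes $\sigma$ to $\sigma'$. Let $\Lambda_e$ be the function of Lemma 10 for $\sigma_e$. For surviving $z$, put $w_{e,t}(z)=[\theta_e(y_e^t,z)-\theta_e(y_e^t,x_e^*)]/\rho_e$. The definitions give
$$\log\frac{p^*(y^t)}{p_\sigma(y^t)}=D(\sigma)-\Phi_{AB}-\sum_e\rho_e\Lambda_e(w_{e,t}),\qquad\log\frac{\sigma_e'(x_e^*)}{\sigma_e(x_e^*)}=-\Lambda_e\Big(\sum_tw_{e,t}\Big).$$
So the log-likelihood ratio of the batch is
$$k\,[D(\sigma)-\Phi_{AB}]+\sum_e\rho_e\log\frac{\sigma_e'(x_e^*)}{\sigma_e(x_e^*)}+\sum_e\rho_e\Big[\Lambda_e\Big(\sum_tw_{e,t}\Big)-\sum_t\Lambda_e(w_{e,t})\Big].\tag{12}$$

Sum (12) over the batches drawn before stopping. The first terms total at most $M2^J\delta=1$. The second terms total at most $R\log q$, because deletions in clean stages only increase $\sigma_e(x_e^*)$.

The third term vanishes in stage $0$, where $k=1$. In later stages every survivor has $0\le d_e(z)\le h/k$. By (10) and $\rho_e\ge1/m$, Lemma 10 applies under $P^*$, conditionally on the past, with $a=\kappa h/k$. Since $M\le9b/h$, the third terms have total expectation at most
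$$156\,JMR\kappa^2h^2\le1404\,JbR\kappa^2h=1.$$

The stopped laws thus satisfy $\mathrm{KL}(P^*\|P)\le R\log q+2$. By data processing, $\mathrm{KL}(P^*\|P)\ge P^*(\mathcal E)\log(1/P(\mathcal E))-\log2$. Hence
$$\log\frac1{P(\mathcal E)}\le\frac{R\log q+3}{1-1/(R\log q+4)}=R\log q+4.$$

On $\mathcal E$, either some recorded point has $F_\rho(\tau[\sigma])\ge D(\sigma)>\Phi_{AB}+\delta$, or all stages are clean. In the second case Jensen's inequality gives
$$F_\rho(\tau^{\hat x})=Q(\hat x)\ge\Phi_{AB}-\sum_ed_e(\hat x_e)\ge\Phi_{AB}-mh2^{-J}\ge\Phi_{AB}-\epsilon.$$
Both (a) and (b) hold in either case.

**III) Running time.** There are $JM$ batches, a polynomial number. A batch is used only through the number of times each sum node takes each state. These counts can be generated from the root of $G_A$ outward, with one multinomial draw for each node and each state of its parent.

A multinomial draw is a sequence of binomial draws. A binomial with $k$ trials can be sampled in expected time polynomial in $\log k$ and the bit length of its parameter (Farach-Colton and Tsai, 2015). A cutoff on the total time of the procedure in Section 6 turns this into a worst-case bound, at an arbitrarily small constant loss in success probability.

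Finally, $\sigma_e(z)$ is proportional to the exponential of an explicit linear function of the counts, and $|g_e|\le L$. All required probabilities can therefore be computed to polynomially many bits in polynomial time. ∎

## Appendix B. Proof of Proposition 7

**I) Construction.** The affine plane over the field with $n$ elements has $n^2$ points and $n^2$ nonvertical lines. Each point lies on $n$ of these lines, and two points lie on at most one. For each such line $c$, independently choose a uniformly random subset $D_c\subset c$ of size $n/2$.

Fix a set $S$ of at most $\frac n8\log_2n$ points. By Markov's inequality, at least half of the lines contain a number $t\le\frac14\log_2n$ of its points. For each of these lines, $D_c$ misses $S$ with probability at least $4^{-t}\ge n^{-1/2}$. Dividing them into two groups shows that fewer than two of the sets $D_c$ miss $S$ with probability at most $2\exp(-n^{3/2}/4)$. There are $\exp(O(n\log^2n))$ choices of $S$. For large $n$ we can therefore fix the sets $D_c$ so that every such $S$ is missed by at least two of them.

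The states of the sum node are the lines, and $\theta_A=0$. Write $c_u=\mathbf 1[u\in D_c]$ and $\ell=2^n$. For each point $u$, create a binary leaf with factor $1$ when $x_u=c_u$ and $(1-n/\ell)^\ell\le e^{-n}$ otherwise. Then split each leaf into $\ell$ copies. The resulting model has size $2^{\Theta(n)}$, and $\Phi_{AB}\ge0$.

**II) Proof of (i).** We may work before splitting. Give each leaf weight $r=16/n$, for a total of $16n$, and put $\eta=e^{-n^2/16}$. The factor of leaf $u$ in (5) is at most $(\sigma_u(c_u)+\eta)^r$. Normalizing $\sigma_u+\eta$ gives
$$e^{\Phi_\rho}\le(1+2\eta)^{16n}\max_{t\in[0,1]^{n^2}}\sum_cV_c,\qquad V_c=\prod_{u\in D_c}t_u^{\,r}\prod_{u\notin D_c}(1-t_u)^r.$$
Since $32n\eta\le2^{-n}$ for large $n$, it suffices to show that $\sum_cV_c\le1$.

Let $c_0$ maximize $\sum_{u\in D_c}t_u$, and put $w=\frac1n\sum_{u\notin D_{c_0}}t_u$. For every $c$, the second product in $V_c$ is at most $e^{-16w}$. For $c\ne c_0$, the set $D_c\setminus D_{c_0}$ has at least $n/4$ points. If $a_c$ is the mean of $t$ on this set, AM–GM bounds the first product by $a_c^4\le a_c^2$. The incidence properties give
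$$\sum_{c\ne c_0}a_c^2\le\frac{16}{n^2}\Big[(nw)^2+n\sum_{u\notin D_{c_0}}t_u^2\Big]\le16w^2+16w.$$
Therefore $\sum_cV_c\le e^{-16w}(1+16w+16w^2)\le1$. In particular, $0\le\Phi_{AB}\le\Phi^{(16n)}\le2^{-n}$.

**III) Proof of (ii).** Let $\pi$ choose $c$ uniformly and set every copy of leaf $u$ to $c_u$. Its energy is zero. A cluster $S$ of the stated order involves at most $\frac n8\log_2n$ points, so at least two lines give $x_S=0$. Hence $H_\pi(c\mid x_S)\ge(2\log2)/n^2\ge1/n^2$.

Now overwrite the clamped leaves with their prescribed values. This cannot decrease any of the conditional entropies. Each overwritten leaf lowers the energy by at most $-\log(1-n/\ell)\le2n/\ell$, for a total of at most $1/(2n^2)$. The cluster bound of the clamped model is thus at least $1/(2n^2)$, which exceeds $\Phi_{AB}+1/(4n^2)$ for large $n$. ∎
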